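# The Price of a Short Learning Period in Opportunistic Scheduling with Flow-Level Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Workload-based scheduling with learning estimates each flow's peak rate from its last $D$ channel states, and is throughput-optimal once $D$ is large enough for the load. We determine what this learning buys, for bounded i.i.d. traffic and finitely many classes of i.i.d. channels. Throughput does not require it: we give a scheduler that is throughput-optimal for every $D$, including $D=0$. Delay does require it. Consider short-lived flows with $J\ge2$ distinct peak rates at load $1-\epsilon$. Suppose that the rate sets are nested, and that a flow of each class can arrive alone with a size divisible by all peak rates. Among schedulers that treat flows alike when they have the same residual size, rate and estimate, the least mean number of flows is $\Theta(\epsilon^{-(J-1)})$ for every fixed $D$. We find this minimum within constant factors for all $D$ and $\epsilon$ jointly. If the estimate is replaced by the best deterministic $S$-state memory per flow, the minimum is $\Theta(\epsilon^{-\lceil (J-1)/S\rceil})$.

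## I. Introduction

A base station that serves finite flows over fading channels reaches full capacity by serving almost every flow at that flow's own peak rate. MaxWeight can fail to do so [2], and schedulers that know the peak rates succeed [2], [3]. In practice, peak rates differ between users and are unknown. Liu, Ying and Srikant [1] therefore proposed *workload-based scheduling with learning* (WSL), which estimates a flow's peak by the best rate it has seen during a learning period of $D$ slots. They proved stability when $D$ exceeds a threshold that depends on the traffic. Their simulations show instability at high load for $D=16$, and they left the choice of $D$ as an open question.

This paper asks how well a scheduler can possibly do with a given learning period. The obstacle is the following. At load $1-\epsilon$, only a fraction $\epsilon$ of the slots can be wasted. A flow that shows rate $r$ may be at its peak, or it may be a better user in a fade. If the two look the same, serving at rate $r$ is affordable only when flows of the first kind outnumber flows of the second kind by a factor of order $1/\epsilon$. The base station can arrange this by letting the slower flows accumulate, so no throughput is lost. However, the factor is paid again at each successive peak rate.

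Our contributions are as follows.

- We propose *ratio scheduling* (RS), which with a learning period is a tie-breaking rule for WSL. With a logarithmic rule for sharing slots with long-lived flows, a version of RS is throughput-optimal for every $D\ge0$. For $D=0$ this version keeps no record of past channels or of flow ages.

- For short-lived flows, we prove a lower bound $c\,\Phi(D,\epsilon)$ on the mean number of flows, with $\Phi$ explicit. It applies to *symmetric* schedulers, which include both variants of WSL in [1], in *ambiguous* networks, which have nested rate sets and satisfy a divisibility condition. Both terms are defined below. RS achieves $O(\Phi(D,\epsilon))$ in every network, without knowing the channel or traffic statistics.

- In the same setting, the optimal order is therefore $\epsilon^{-(J-1)}$ for fixed $D$, where $J\ge2$ is the number of distinct peak rates. For $J\ge3$, the usual order $1/\epsilon$ is attainable exactly when $D\ge\ln(1/\epsilon)/\ln(1/q)-O(1)$, for an explicit $q$.

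- Again in that setting, we optimize over all deterministic estimators with $S$ states per flow. The best exponent is exactly $\lceil (J-1)/S\rceil$.

The closest earlier work is [1], from which we take the model, the workload and the estimator. Other schedulers for dynamic flows use the age or head-of-line delay of each flow [4]–[6]. They keep an unbounded counter per flow, and are outside the scope of our lower bounds. Limits imposed by a controller's memory have been studied for load balancing under a different symmetry assumption [7], and for scheduling with noisy queue information [8]. In our bounds the central memory is unlimited, and the constraint is on how individual flows are told apart. We are not aware of an earlier delay lower bound in terms of the learning period. Two techniques are borrowed: the change of measure in Lemma 2 is in the style of Lai and Robbins [9], and the use of logarithmic weights to absorb a constant-factor error in a backlog follows Ghaderi, Ji and Srikant [10].

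## II. Basic Model

**Network Model:** Time is slotted, and the network is empty before slot $1$. In each slot, new flows arrive, the channel rates are revealed, and at most one flow is served, in that order. All flows are short-lived except in Theorem 4.

**Traffic Model:** Each flow belongs to one of $K$ classes and has an integer size between $1$ and $F^{\max}$. The batches of flows arriving in different slots are i.i.d., and a batch has at most $\lambda^{\max}$ flows. Flow $i$ arrives in slot $b_i$. In slot $t$ it has age $t-b_i$ and residual size $Q_i(t)$. After the arrivals of slot $t$, there are $N_k(t)$ flows of class $k$ and $N(t)$ flows in all.

**Channel Model:** Given the classes, the rates $R_i(t)$ are independent across flows and slots. A class-$k$ rate is distributed as $\hat R_k$, whose support $\mathcal R_k$ is a finite set of positive integers. Serving flow $i$ removes $\min\{R_i(t),Q_i(t)\}$ bits. For the analysis, we let the rate sequence of a flow continue after it departs.

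The *peak rate* of class $k$ is $r_k=\max\mathcal R_k$, and $R_i^{\max}$ is the peak rate of flow $i$. There are $J$ distinct peak rates, the largest being $R^{\max}$. Classes with peak $R^{\max}$ are *top* classes. The others are *lower* classes and form the set $\mathcal K_0$. We write $k\succ j$ if $r_k>r_j$.

Fix $p\in(0,1/2]$ such that every rate in $\mathcal R_k$ has probability at least $p$, and each class has an arrival in a slot with probability at least $p$.

**Workload:** Let $W(t)=\sum_i\lceil Q_i(t)/R_i^{\max}\rceil$, so that $N(t)\le W(t)\le F^{\max}N(t)$. Let $A(t)$ be the workload arriving in slot $t$, and let $\rho=\mathbb E[A(t)]=1-\epsilon$ with $\epsilon>0$. A slot is *wasted* if it does not reduce the workload. If $u(t)$ indicates this event, then
$$W(t+1)=W(t)-1+u(t)+A(t+1).\tag{1}$$
Serving a flow at its peak rate never wastes the slot.

**Schedulers:** A scheduler observes arrivals, sizes and rates, but not classes. In slot $t$ it computes probabilities $\pi_i(t)$, with sum at most one, from its observations and any private random bits. It then uses fresh randomness to serve flow $i$ with probability $\pi_i(t)$. We write $\underline N$ and $\overline N$ for the lower and upper limits of $\frac1T\sum_{t\le T}\mathbb E[N(t)]$.

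**Conventions:** $\mathcal F_t$ denotes the complete history, classes included, up to and including the arrivals of slot $t$. It does not contain the rates of slot $t$. In Theorems 1–3, positive constants $c,C$ depend only on the rate distributions, $\lambda^{\max}$, $F^{\max}$, $p$, and the parameter $m$ or $S$ of Section IV. They do not depend on $\epsilon$, on $D$, or on the scheduler.

## III. Ratio Scheduling

Each flow $i$ carries a number $H_i(t)\le R_i^{\max}$ determined by its rates before slot $t$. For $1\le r\le R^{\max}$, define
$$U_r(t)=|\{i:H_i(t)\le r=R_i(t)\}|,\qquad V_r(t)=|\{i:H_i(t)\le r<R_i(t)\}|.$$
Among the flows whose records are consistent with a peak of $r$, the first count is the number now showing $r$. The second is the number that have just shown their peak to be higher.

**Ratio Scheduling (RS):** In each slot, the base station applies the first of the following steps that yields a flow.

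1. If some flows have a current rate equal to the largest rate observed in the network so far, this slot included, it serves one of them uniformly at random.
2. If some $U_r(t)>0$, it picks the largest $r$ that maximizes $U_r(t)/(1+V_r(t))$. It serves one of the flows counted by $U_r(t)$ uniformly at random.
3. It serves a uniformly chosen flow with $R_i(t)\ge Q_i(t)$ or, if there is none, a uniformly chosen flow. $\square$

We use two choices of $H_i$.

- **Learning period $D\in\{0,1,\dots,\infty\}$:** $H_i(t)$ is the largest rate of flow $i$ in the slots $\max\{b_i,t-D\}\le t'<t$, or $0$ if there is no such slot.

- **$S$ states:** Assume $J\ge2$. List the distinct peak rates as $r_{(1)}<\dots<r_{(J)}$, and put $h_S=\lceil (J-1)/S\rceil$. The *thresholds* are the rates $r_{(nh_S+1)}$ with $n\ge1$ and $nh_S+1\le J-1$. There are at most $S-1$ of them. $H_i(t)$ is the largest threshold that flow $i$ has met or exceeded before slot $t$, or $0$ if there is none.

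*Remark 1:* With a learning period, the estimate in [1] is $\tilde R_i^{\max}(t)=\max\{H_i(t),R_i(t)\}$. When all flows are short-lived, WSL serves a flow with $R_i(t)=\tilde R_i^{\max}(t)$ or $R_i(t)\ge Q_i(t)$ whenever one exists. RS does the same, so it is a tie-breaking rule for WSL.

*Remark 2:* For $D=0$, Step 2 compares the number of flows now at rate $r$ with the number now above $r$. Step 1 improves the delay but is not needed for stability.

*Remark 3:* The learning-period version uses no statistics. The $S$-state version uses the list of possible peak rates to place its thresholds.

## IV. Lower Bounds for Symmetric Schedulers

We assign each flow a *signature* in each slot. A scheduler is *symmetric* if $\pi_i(t)=\pi_{i'}(t)$ whenever flows $i$ and $i'$ have the same signature. It may know all statistics, and it may use the entire observed history to decide which signature to serve. We consider two kinds of signature.

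- A **$(D,m)$-symmetric** scheduler is symmetric for
$$\big(Q_i(t),\ \tilde R_i^{\max}(t),\ R_i(t),R_i(t-1),\dots,R_i(t-m)\big),$$
where rates before the flow's arrival are replaced by blanks.

- An **$S$-state** scheduler is symmetric for $(Q_i(t),R_i(t),s_i(t))$, where $s_i(t)\in\{1,\dots,S\}$. The initial state is a function of the flow's size. The next state is a deterministic function of $s_i(t)$, $R_i(t)$, $Q_i(t)$ and whether the flow was served. These two functions are common to all flows and slots. They are otherwise arbitrary and may be tuned to $\epsilon$.

RS with learning period $D$ is $(D,0)$-symmetric, and its $S$-state version is an $S$-state scheduler. WSL with uniform tie-breaking is $(D,0)$-symmetric. WSL with the oldest-first rule of [1], which caps ages at $\bar\tau$, is $(D,\bar\tau)$-symmetric, because the blanks reveal the capped age. For both variants we take the arbitrary fallback choice in WSL to be uniform.

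Call a network **ambiguous** if $J\ge2$ and the following conditions hold.

- **(A1)** $\mathcal R_j\subseteq\mathcal R_k$ whenever $k\succ j$.
- **(A2)** There is a size $F$, divisible by every peak rate, with the following property. For each class $k$, with probability at least $p$ a batch consists of exactly one flow, of class $k$ and size $F$.

Condition (A1) holds when users share one rate table and can fade to any rate below their peak. Condition (A2) ensures that starting such a flow below its peak wastes a slot.

For $k\succ j$, let $q_{kj}=\Pr(\hat R_k\le r_j)\le1-p$, with the conventions $q_{kj}^0=1$ and $q_{kj}^\infty=0$. For $j\in\mathcal K_0$, define recursively
$$\phi_j=\frac1\epsilon\max\Big\{1,\ \max_{k\in\mathcal K_0,\ k\succ j}q_{kj}^D\,\phi_k\Big\},\tag{2}$$
where an empty maximum is $0$. Let $\Phi(D,\epsilon)=\max_j\phi_j$. Equivalently,
$$\Phi(D,\epsilon)=\max_{k_1\prec\dots\prec k_h}\ \epsilon^{-h}\prod_{n=1}^{h-1}q_{k_{n+1}k_n}^D,\tag{3}$$
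where the maximum is over chains of $h\ge1$ lower classes.

**Theorem 1.** *In an ambiguous network, every $(D,m)$-symmetric scheduler satisfies $\underline N\ge c\,\Phi(D,\epsilon)$.*

*Proof:* The argument rests on three facts.

- New flows of a lower class can be served only rarely, because they might belong to a top class.
- If a signature is shared by $z$ flows that can be served only rarely, then symmetry makes its service expensive unless about $z/\epsilon$ other flows share it.
- Arrivals raise the size of a class at a constant rate. A class that is large at most of its service times is therefore large at most times.

These facts give (2) by induction from the highest peak downward. Appendices A and B contain the details. $\blacksquare$

**Theorem 2.** *In an ambiguous network, every $S$-state scheduler satisfies $\underline N\ge c\,\epsilon^{-\lceil (J-1)/S\rceil}$.*

*Proof:* We attach an exponent to each memory state. Each of the $J-1$ lower peak rates forces one of these exponents up by one, and the pigeonhole principle finishes the argument. Appendices A and C contain the details. $\blacksquare$

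## V. Optimality of RS

We first show that both lower bounds are attained.

**Theorem 3.** *Consider any network with $J\ge2$, ambiguous or not.*

*(a) RS with learning period $D$ satisfies $\overline N\le C\,\Phi(D,\epsilon)$.*

*(b) RS with $S$ states satisfies $\overline N\le C\,\epsilon^{-\lceil (J-1)/S\rceil}$.*

*Proof:* The observable count $V_r(t)$ is comparable to the hidden number of faster flows that could be mistaken for flows with peak $r$. RS thus nearly minimizes the probability of wasting a slot. Appendix D combines this fact with the drift of $W^2$. $\blacksquare$

**Corollary.** *In an ambiguous network, fix $m$ and let $\epsilon\to0$.*

1. *For each fixed $D$, the least mean number of flows over $(D,m)$-symmetric schedulers is $\Theta(\epsilon^{-(J-1)})$.*
2. *Let $J\ge3$, and let $q$ be the largest $q_{kj}$ over lower classes $k\succ j$. A $(D,m)$-symmetric scheduler can achieve $O(1/\epsilon)$ if and only if $D\ge\ln(1/\epsilon)/\ln(1/q)-O(1)$.*
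3. *For fixed $S$, an $S$-state scheduler can achieve $O(1/\epsilon)$ if and only if $S\ge J-1$.*

*Proof:* By (A1), every $q_{kj}\ge p$. The longest chain in (3) has $J-1$ classes, which gives the first claim. For the second, (3) shows that $\Phi\ge q^D\epsilon^{-2}$, and that $q^D=O(\epsilon)$ implies $\Phi=O(1/\epsilon)$. The third follows from Theorems 2 and 3(b). $\blacksquare$

We now add a finite set of long-lived flows, as in [1]. Long-lived flow $l$ has queue length $Q_l(t)$, bounded i.i.d. arrivals with mean $x_l>0$, and i.i.d. rates $R_l(t)$ with finite support. These processes are independent of each other and of the short-lived traffic and channels.

The traffic is *strictly supportable* if, for some $\delta>0$, there is a randomized rule that depends only on the current rates $R_l(t)$ and does two things. It offers each flow $l$ a mean rate of at least $(1+\delta)x_l$, and it leaves a fraction at least $(1+\delta)\rho$ of the slots to short-lived flows. With $\delta=0$, this is the necessary condition for stability in [1, Theorem 1].

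Let $f(y)=\ln(1+y)$. The base station checks whether
$$f(N(t))>\max_l R_l(t)\,f(Q_l(t)).\tag{4}$$
If so, it serves a short-lived flow using Steps 2 and 3 of RS. Otherwise it serves a long-lived flow that attains the maximum.

**Theorem 4.** *For every learning period $D\ge0$ and all strictly supportable traffic, this scheduler satisfies*
$$\sup_t\mathbb E\Big[\sum_lQ_l(t)+\sum_iQ_i(t)\Big]<\infty.$$

*Proof:* The probability that RS picks a wasteful flow is $O((1+N)^{-1/K})$, whatever the flows have learned. Moreover, $f(N)$ is within a constant of $f(W)$, so the workload need not be estimated. Appendix E gives the drift analysis. $\blacksquare$

## VI. An Example

Let $K\ge2$, and let class $k$ have a rate uniform on the $k$ values $1,2,4,\dots,2^{k-1}$. All files have size $2^{K-1}$. Each class has independent Bernoulli arrivals with probability $(1-\epsilon)/(2^K-1)$, where $\epsilon\le1/2$.

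The load is $1-\epsilon$, the network is ambiguous with $J=K$, and $q_{kj}=j/k$. The product in (3) telescopes, so
$$\Phi(D,\epsilon)=\max_{1\le h\le K-1}\epsilon^{-h}\Big(\frac{K-h}{K-1}\Big)^D.$$
For $K=4$, the least mean number of flows under a symmetric scheduler has three regimes:

| Learning period | Order of the minimum |
|---|---|
| $D\le\log_2(1/\epsilon)$ | $3^{-D}\epsilon^{-3}$ |
| $\log_2(1/\epsilon)\le D\le\log_{3/2}(1/\epsilon)$ | $(2/3)^D\epsilon^{-2}$ |
| $D\ge\log_{3/2}(1/\epsilon)$ | $\epsilon^{-1}$ |

In the same network, one, two and three states per flow give the orders $\epsilon^{-3}$, $\epsilon^{-2}$ and $\epsilon^{-1}$, respectively.

## VII. Conclusions and Discussions

Learning the peak rates is not needed for throughput optimality. For symmetric schedulers in ambiguous networks, it determines the power of $1/\epsilon$ in the number of flows, and RS makes order-optimal use of any learning period. We close with two comments on the scope of these results.

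### A. What has to be learned

The rate distributions of the top classes do not appear in $\Phi$, although they affect the constants. In particular, when $J=2$, RS achieves $O(1/\epsilon)$ with $D=0$. The logarithmic learning period is needed only to separate the lower peak rates from one another.

### B. Limitations

The lower bounds do not cover unbounded age counters, randomized per-flow memories, or tags that the scheduler writes freely. Their constants depend on $m$ or $S$. When (A1) or (A2) fails, Theorem 3 remains valid but may not be tight. With long-lived flows, we prove stability but no matching delay bounds.

## Appendix A: Lemmas for the Lower Bounds

In Appendices A–C, the network is ambiguous and the scheduler is symmetric. We may assume $\underline N<\infty$. Choose $T_\nu\to\infty$ along which the averages defining $\underline N$ converge to it. The *frequency* of a sequence of events $E_t$ is
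$$\langle E\rangle=\limsup_{\nu\to\infty}\frac1{T_\nu}\sum_{t\le T_\nu}\Pr(E_t).$$
Frequency is subadditive and is unchanged by a fixed time shift.

**Lemma 1.** *Wasted slots have frequency at most $\epsilon$.*

*Proof:* Let $w=\mathbb E[W(T+1)]$. Summing (1) gives $\sum_{t\le T}\mathbb E[u(t)]\le\epsilon T+w$. The mean workload rises by at most one per slot, so $w\le T+1$ and
$$\sum_{t\le T}\mathbb E[W(t)]\ge\sum_{a=1}^T(w-a)^+\ge\tfrac12\big((w-1)^+\big)^2.$$
The left side is $O(T)$ along $T=T_\nu$. Hence $w=O(\sqrt{T_\nu})$, and the claim follows. $\blacksquare$

A flow is *lone* if it has size $F$ and is the only arrival in its slot. It is *fresh* in slot $t$ if it is lone, has arrived by $t$, and has not been served before $t$. Since $r_k$ divides $F$, serving a fresh class-$k$ flow at a rate $r<r_k$ leaves its workload at $\lceil(F-r)/r_k\rceil=F/r_k$. Such a slot is wasted.

Fix a lower class $j$ and an integer $\tau\ge0$. A fresh flow is *costly* in a slot if its current rate is below its peak, or if it is of class $j$ and has age at most $\tau$.

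**Lemma 2.** *Slots in which a costly flow is served have frequency at most $\kappa\epsilon$, where $\kappa=1+p^{-(\tau+2)}$.*

*Proof:* Fix a slot $t$, an age $a\le\tau$, and a sequence $v\in\mathcal R_j^{a+1}$. Condition on slot $t-a$ bringing a lone flow whose first $a+1$ rates are $v$. Let $\psi(v)$ be the conditional probability that this flow is first served in slot $t$. The scheduler does not see the class, and all other inputs are independent of it. Thus $\psi(v)$ is the same for class $j$ and for a top class $k$.

The probability that a fresh class-$j$ flow of age $a$ is served in slot $t$ is at most $\sum_v\psi(v)$. By (A1) and (A2), the probability that a fresh class-$k$ flow of age $a$, with all its rates so far in $\mathcal R_j$, is served in slot $t$ is at least $p^{a+2}\sum_v\psi(v)$. The latter events are disjoint for different $a$, and each wastes slot $t$.

Therefore a fresh class-$j$ flow of age at most $\tau$ is served with probability at most $p^{-(\tau+2)}\Pr(u(t)=1)$. Serving any other costly flow wastes the slot. Now apply Lemma 1. $\blacksquare$

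We use two abbreviations. In both, the target value may depend on $\epsilon$ and $D$, while $\tau,c,\epsilon_0$ depend only on $\theta$ and the fixed parameters of Section II.

- For a process $X(t)$, write $X\gtrsim y$ if for every $\theta>0$ there are $c,\epsilon_0>0$ such that $\langle X<cy\rangle\le\theta$ whenever $\epsilon<\epsilon_0$.

- For $\beta\ge1$, a signature $\sigma$ is *$\beta$-crowded* (for class $j$) if for every $\theta>0$ there are $\tau,c,\epsilon_0$ with the following property. Whenever $\epsilon<\epsilon_0$, slots in which fewer than $c\beta$ costly flows have signature $\sigma$ have frequency at most $\theta$.

Increasing $\tau$ only enlarges the set of costly flows. We also use the following consequence of Chebyshev's inequality. If $B$ is a sum of independent Bernoulli variables with $\mathbb E[B]\ge\mu>0$, then
$$\Pr(B<\mu/2)\le4/\mu.\tag{5}$$

**Lemma 3.** *Suppose that a lone class-$j$ flow, if left unserved, has signature $\sigma$ at age $a$ with probability at least $\gamma_a$. If the $\gamma_a$ do not depend on $\epsilon$ or $D$ and $\sum_a\gamma_a=\infty$, then $\sigma$ is $1$-crowded.*

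*Proof:* Let $t>\tau$. For $0\le a\le\tau$, consider the event that slot $t-a$ brings a lone class-$j$ flow whose rates would give it signature $\sigma$ in slot $t$ if it were left unserved. These events are independent and have probabilities at least $p\gamma_a$. Choose $\tau$ so large that at least one occurs with probability at least $1-\theta/2$.

Such a flow is costly in slot $t$ and has signature $\sigma$, unless a costly flow was served in the preceding $\tau$ slots. By Lemma 2, this exception has frequency at most $\tau\kappa\epsilon$, which is below $\theta/2$ for small $\epsilon$. $\blacksquare$

A *pool* is specified by a lower class $j$, a residue $e$ modulo $d$, and a sequence $v\in\mathcal R_j^n$. Here $d\ge1$ and $n\ge0$ do not depend on $\epsilon$ or $D$. Its members are the fresh class-$j$ flows that arrived in a slot congruent to $e$ and whose first $n$ rates are $v$. A member is *mature* if its age is at least $n$. Membership of an immature flow may depend on its future rates.

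Let $X(t)$ be the number of members. Let $\Sigma$ be the set of signatures that a mature member can have when its current rate is $r_j$. In both applications, $|\Sigma|$ is bounded by a constant.

**Lemma 4.** *If every $\sigma\in\Sigma$ is $\beta$-crowded, then $X\gtrsim\beta/\epsilon$.*

*Proof:* Fix $y,z>0$ and $\tau\ge n$. Let $E_t$ be the event that $X(t)\le y+1$ and a member is served in slot $t$. Let $E'_t$ be the event that some signature in $\Sigma$ is held by fewer than $z$ costly flows.

**Step 1: Level crossings.** Follow $\min\{X,\lfloor y\rfloor+1\}$, treating arrivals and services as separate steps. It rises by one whenever a member arrives in a slot $t$ with $X(t-1)\le y$. It falls only when some $E_t$ occurs, and then by one. Up to any time, the number of such arrivals therefore exceeds the number of events $E_t$ by at most $y+1$.

In a slot $t\equiv e$, a member arrives with probability at least $p^{n+1}$, independently of $X(t-1)$. In other slots $X$ cannot increase. Hence $X(t)\le y$ implies $X(t'-1)\le y$, where $t'$ is the first slot after $t$ that is congruent to $e$. Each $t'$ corresponds to at most $d$ values of $t$, so
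$$\langle X\le y\rangle\le d\,p^{-(n+1)}\langle E\rangle.\tag{6}$$

**Step 2: Symmetry.** A member that is immature or below its peak is costly. Every other member has a signature in $\Sigma$.

Condition on $\mathcal F_t$, the rates of slot $t$, and the probabilities $\pi_i(t)$. This determines the mature members and the costly flows. Let $\Pi$ be the sum of $\pi_i(t)$ over the costly flows. Outside $E'_t$, each mature member at its peak shares its signature with at least $z$ costly flows, so its service probability is at most $\Pi/z$. For $E_t$ to occur, there must be at most $y+1$ mature members. Consequently,
$$\Pr(E_t)\le\Pr(E'_t)+\Big(1+\frac{y+1}z\Big)\mathbb E[\Pi].$$

**Summary.** By (6) and Lemma 2,
$$\langle X\le y\rangle\le d\,p^{-(n+1)}\Big[\langle E'\rangle+\kappa\epsilon\Big(1+\frac{y+1}z\Big)\Big].$$
By the hypothesis and a union bound over $\Sigma$, we can choose $\tau$ and $z=c\beta$ to make $\langle E'\rangle$ as small as we wish for small $\epsilon$. Put $y=c'\beta/\epsilon$. The second term in the brackets is then at most $\kappa(\epsilon+\epsilon/c+c'/c)$, which is as small as we wish once $c'$ and $\epsilon$ are small. $\blacksquare$

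## Appendix B: Proof of Theorem 1

Let $Z_k(t)$ be the number of fresh class-$k$ flows. We prove that $Z_j\gtrsim\phi_j$ for all $j\in\mathcal K_0$, by induction in order of decreasing peak rate.

Use a class-$j$ pool with $d=1$, $n=m$ and any $v\in\mathcal R_j^m$. Every $\sigma\in\Sigma$ has residual size $F$, estimate $r_j$, current rate $r_j$, and $m$ earlier rates in $\mathcal R_j$. Put $\beta=\epsilon\phi_j\ge1$. By Lemma 4, it suffices to show that every such $\sigma$ is $\beta$-crowded.

**Case I:** $\beta=1$. An unserved lone class-$j$ flow of age $a\ge m$ has signature $\sigma$ with probability at least $p^{m+1}$. By Lemma 3, $\sigma$ is $1$-crowded. This conclusion holds whatever the value of $\beta$.

**Case II:** $\beta=q_{kj}^D\phi_k>1$ for a lower class $k\succ j$. Since $\phi_k\le\epsilon^{-K}$ and $q_{kj}\le1-p$, we have $D\le(K/p)\ln(1/\epsilon)$. Put $\Delta=\max\{D,m\}$. Then $\epsilon\Delta\to0$ as $\epsilon\to0$, uniformly over the values of $D$ in this case.

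Call a class-$k$ flow that is fresh in slot $t-\Delta$ a *decoy* if both of the following hold:

- its rates in slots $t-m,\dots,t$ are those listed in $\sigma$;
- its rates in slots $t-\Delta,\dots,t-m-1$ are at most $r_j$.

Given $\mathcal F_{t-\Delta}$, these flows are decoys independently. By (A1), each is a decoy with probability at least $p^{m+1}q_{kj}^{\Delta-m}\ge p^{m+1}q_{kj}^D$.

A decoy is below its peak throughout slots $t-\Delta,\dots,t$. Unless one of the slots $t-\Delta,\dots,t-1$ is wasted, all decoys are therefore fresh in slot $t$, are costly, and have signature $\sigma$. By Lemma 1, the exception has frequency at most $\epsilon\Delta$.

Fix $\theta>0$. The induction hypothesis gives $c>0$ with $\langle Z_k<c\phi_k\rangle\le\theta$ for small $\epsilon$. Put $c_1=cp^{m+1}$. By (5), slots in which fewer than $c_1\beta/2$ costly flows have signature $\sigma$ have frequency at most
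$$\theta+\epsilon\Delta+\frac4{c_1\beta}.$$
If $c_1\beta\ge4/\theta$, this is at most $3\theta$ for small $\epsilon$. If $c_1\beta<4/\theta$, then $1>(\theta c_1/4)\beta$, so the single costly flow supplied by Case I is enough. Thus $\sigma$ is $\beta$-crowded, with constant $\min\{c_1/2,\theta c_1/4\}$. This completes the induction.

Taking $\theta=1/2$ in $Z_j\gtrsim\phi_j$ gives $\underline N\ge c\phi_j/2$ for $\epsilon<\epsilon_0$. For $\epsilon\ge\epsilon_0$, we have $\Phi\le\epsilon_0^{-K}$ and $\underline N\ge p$, so the theorem holds after decreasing $c$. $\blacksquare$

## Appendix C: Proof of Theorem 2

There are finitely many initial-state and update functions for a given $S$. We may therefore fix them, and take the worst constants at the end.

The state of an unserved lone class-$j$ flow is a Markov chain. Denote its transition matrix by $P_j$ and its initial state by $s_0$. Let $Z_{k,s}(t)$ be the number of fresh class-$k$ flows in state $s$.

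Choose one class for each of the $J-1$ lower peak rates, and process these classes in order of decreasing peak. We maintain integers $h(s)$, initially zero, with the following property.

> If $h(s)\ge1$, then $Z_{k,s}\gtrsim\epsilon^{-h(s)}$ for some class $k$ that has already been processed.

To process class $j$, choose a closed communicating class $\mathcal C$ of $P_j$ that is reachable from $s_0$, and let $d$ be its period. Let $s^*$ minimize $h$ over $\mathcal C$, and put $\beta=\epsilon^{-h(s^*)}$. Choose $v\in\mathcal R_j^n$ that drives the state from $s_0$ to $s^*$. Consider the $d$ pools defined by $j$, $v$ and the residues $e$ modulo $d$, with sizes $X_e(t)$. Mature members have states in $\mathcal C$, so every signature in $\Sigma$ is $(F,r_j,s)$ for some $s\in\mathcal C$.

**Step 1: Each such signature is $\beta$-crowded.** Suppose first that $h(s^*)=0$. The state $s$ is recurrent and reachable from $s_0$, so $\sum_aP_j^a(s_0,s)=\infty$. Lemma 3 applies with $\gamma_a=p\,P_j^a(s_0,s)$.

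Suppose next that $h(s^*)\ge1$. Since $h(s)\ge h(s^*)$, some class $k\succ j$ has $Z_{k,s}\gtrsim\beta$. Given $\mathcal F_t$, each of these flows has rate $r_j$ independently with probability at least $p$, by (A1). If it does, it is costly and has signature $(F,r_j,s)$. Since $\beta\ge1/\epsilon\to\infty$, the claim follows from (5).

By Lemma 4, $X_e\gtrsim\beta/\epsilon$ for every $e$. A union bound gives $\min_eX_e\gtrsim\beta/\epsilon$.

**Step 2: Many class-$j$ flows occupy $s^*$.** Let $\mathcal C^*$ be the cyclic subclass of $\mathcal C$ that contains $s^*$. Choose a positive multiple $\Delta$ of $d$ such that $P_j^\Delta(s,s^*)>0$ for all $s\in\mathcal C^*$. Each of these probabilities is at least $p^\Delta$.

Given $t$, take $e\equiv t-n\pmod d$. In slot $t-\Delta$, pool $e$ has at least $X_e(t-\Delta)-n$ mature members. Each was in state $s^*$ in a slot congruent to $t$, so its state in slot $t-\Delta$ lies in $\mathcal C^*$.

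Given $\mathcal F_{t-\Delta}$, each of these flows independently, with probability at least $p^\Delta$, receives rates that would take it to $s^*$ in slot $t$ if it were unserved. At most $\Delta$ flows are served in the meantime. Since $n$ and $\Delta$ are constants and $\beta/\epsilon\to\infty$, (5) gives
$$Z_{j,s^*}\gtrsim\beta/\epsilon.$$
We may thus increase $h(s^*)$ by one.

After all the chosen classes are processed, $\sum_sh(s)=J-1$. Some state therefore has $h(s)\ge\lceil (J-1)/S\rceil$. The bound on $\underline N$ follows as at the end of Appendix B. $\blacksquare$

## Appendix D: Proof of Theorem 3

Define the $\mathcal F_t$-measurable quantities
$$M_r(t)=|\{i:H_i(t)\le r<R_i^{\max}\}|,\qquad \eta(t)=\min_{1\le j\le K}\frac{1+M_{r_j}(t)}{1+N_j(t)}.$$
Let $G_t$ be the event that the rate $R^{\max}$ was observed before slot $t$. Each slot brings a top flow at its peak with probability at least $p^2$, so $\Pr(G_t^c)\le(1-p^2)^{t-1}$. We omit the argument $t$ where it is clear.

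**Lemma 5.** *Under RS, $\Pr(u(t)=1\mid\mathcal F_t)\le C\eta(t)$ on $G_t$. If Step 1 is omitted, this bound holds everywhere.*

*Proof:* On $G_t$, Step 1 serves only at rate $R^{\max}$ and never wastes a slot. It therefore suffices to treat Steps 2 and 3.

Fix a class $j$, and let $B$ be the number of class-$j$ flows currently at rate $r_j$. Then $U_{r_j}\ge B$ and $V_{r_j}\le M_{r_j}$. Put
$$\Gamma=\sum_{r=1}^{R^{\max}}\frac{M_r}{1+V_r}.$$
Suppose $B\ge1$, and let $r$ be the rate picked in Step 2. The slot can be wasted only if the served flow has a peak above $r$. Given the rates, this has probability at most
$$\frac{M_r}{U_r}\le\Gamma\,\frac{1+V_r}{U_r}\le\Gamma\,\frac{1+V_{r_j}}{U_{r_j}}\le2\Gamma\,\frac{1+M_{r_j}}{1+B}.$$
Including the case $B=0$, the probability of waste is at most $(1+2\Gamma)(1+M_{r_j})/(1+B)$.

For $Y\sim\mathrm{Bin}(n,p)$,
$$\mathbb E\Big[\frac1{(1+Y)^2}\Big]\le\mathbb E\Big[\frac2{(1+Y)(2+Y)}\Big]\le\frac2{p^2(n+1)^2}.$$
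Given $\mathcal F_t$, the variable $V_r$ stochastically dominates $\mathrm{Bin}(M_r,p)$, and $B$ dominates $\mathrm{Bin}(N_j,p)$. In the conditional $L^2$ norm, it follows that
$$\|\Gamma\|_2\le\frac{\sqrt2R^{\max}}p,\qquad\Big\|\frac1{1+B}\Big\|_2\le\frac{\sqrt2}{p(1+N_j)}.$$
Apply the Cauchy–Schwarz inequality and minimize over $j$. $\blacksquare$

**Step 1: Bounding $M_r$.** We find coefficients $a_{kj}\in[0,1]$, and variables $\xi(t)\ge0$ with $\mathbb E[\xi(t)]\le C$, such that
$$M_{r_j}(t)\le\xi(t)+2\sum_{k\succ j}a_{kj}N_k(t)\qquad(j\in\mathcal K_0).\tag{7}$$
Let $\xi_0(t)$ count the flows that have arrived by slot $t$ and have not shown their peak rate before slot $t$. Then $\mathbb E[\xi_0(t)]\le\lambda^{\max}\sum_{a\ge0}(1-p)^a=\lambda^{\max}/p$.

*With $S$ states,* set $a_{kj}=0$ if a threshold lies in $(r_j,r_k]$, and $a_{kj}=1$ otherwise. In the first case, a class-$k$ flow counted by $M_{r_j}$ has never shown its peak. So (7) holds with $\xi=\xi_0$.

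*With learning period $D$,* set $a_{kj}=q_{kj}^D$. A flow counted by $M_{r_j}(t)$ that arrived after slot $t-D$ is counted by $\xi_0(t)$. This covers all such flows if $t\le D$, and in particular if $D=\infty$.

For $t>D$, let $B_j$ count the flows of classes $k\succ j$ that are present in slot $t-D$ and whose rates in slots $t-D,\dots,t-1$ are at most $r_j$. Then $M_{r_j}(t)\le\xi_0(t)+B_j$. Given $\mathcal F_{t-D}$, the variable $B_j$ is a sum of independent Bernoulli variables with mean
$$\mu_j=\sum_{k\succ j}q_{kj}^DN_k(t-D)\le\sum_{k\succ j}q_{kj}^DN_k(t)+\frac1p.$$
The inequality holds because at most $D$ flows depart in $D$ slots and $D(1-p)^D\le1/p$.

If $\mu_j>0$, then $(B_j-2\mu_j)^+\le(B_j-\mu_j)^2/(4\mu_j)$. If $\mu_j=0$, then $B_j=0$ almost surely. Hence $\mathbb E[(B_j-2\mu_j)^+]\le1/4$, and (7) holds with
$$\xi=\xi_0+\frac2p+\sum_{j\in\mathcal K_0}(B_j-2\mu_j)^+.$$

In the rest of this appendix, $\phi_j$ and $\Phi$ are defined by (2) with $a_{kj}$ in place of $q_{kj}^D$. For part (a), nothing changes. For part (b), the thresholds split the lower peak rates into blocks of at most $h_S$ values. A chain with a nonzero product in (3) stays within one block, so $\Phi\le\epsilon^{-h_S}$. It remains to prove $\overline N\le C\Phi$.

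**Step 2: The top classes.** Let $N^*$ and $W^*$ be the number and workload of the top flows. Since a lower class exists, top workload arrives at mean rate at most $1-p$. If any top flow is at its peak, Step 1 of RS reduces $W^*$ by one. Therefore
$$\mathbb E[W^*(t+1)^2-W^*(t)^2]\le C-2p\,\mathbb E[W^*(t)]+2\,\mathbb E\big[W^*(t)(1-p)^{N^*(t)}\big].$$
The last term is bounded because $W^*\le F^{\max}N^*$. Summing over $t$ gives $\frac1T\sum_{t\le T}\mathbb E[N^*(t)]\le C$ for every $T$.

**Step 3: The total workload.** We have $W(t)\le Ct$, and $t(1-p^2)^{t-1}$ is bounded. Thus (1) and Lemma 5 give
$$\mathbb E[W(t+1)^2-W(t)^2]\le C-2\epsilon\,\mathbb E[N(t)]+C_1\mathbb E[N(t)\eta(t)]\tag{8}$$
for a constant $C_1$. Put $\zeta=1+\xi+2N^*$, and consider two cases.

- **Case I:** $\eta\le\epsilon/C_1$. Then $C_1N\eta\le\epsilon N$.

- **Case II:** $\eta>\epsilon/C_1$. Then $N_k\le C_1(1+M_{r_k})/\epsilon$ for every $k$. By (7), for $j\in\mathcal K_0$,
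$$1+M_{r_j}\le\zeta+\frac{2C_1}\epsilon\sum_{k\in\mathcal K_0,\ k\succ j}a_{kj}(1+M_{r_k}).$$
Induction in order of decreasing peak, using (2), gives $1+M_{r_j}\le C\zeta\epsilon\phi_j$. For top classes, $M_{r_j}=0$. Since $N_j\eta\le1+M_{r_j}$ for all $j$ and $\epsilon\Phi\ge1$, we get $N\eta\le C\zeta\epsilon\Phi$.

Substituting both cases into (8),
$$\mathbb E[W(t+1)^2-W(t)^2]\le C-\epsilon\,\mathbb E[N(t)]+C\epsilon\Phi\,\mathbb E[\zeta(t)].$$
By Steps 1 and 2, the time average of $\mathbb E[\zeta(t)]$ is at most $C$. Summing over $t$ yields $\overline N\le C/\epsilon+C\Phi$. Since $\Phi\ge1/\epsilon$, the theorem follows. $\blacksquare$

## Appendix E: Proof of Theorem 4

In this appendix, constants may depend on all traffic parameters.

Number the classes in order of nondecreasing peak, and put $L_j=1+\sum_{k\ge j}N_k$, with $L_{K+1}=1$. Then $1+M_{r_j}\le L_{j+1}$, so $N_j\le L_{j+1}/\eta$. Also $\eta\le1$, as the term of a top class shows. Hence $L_j\le(2/\eta)L_{j+1}$ for each $j$, and
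$$\eta\le2(1+N)^{-1/K}.\tag{9}$$

Let $g(y)=\int_0^yf$, and consider the Lyapunov function
$$\mathcal V(t)=g(W(t))+\sum_lg(Q_l(t)).$$
Let $\chi$ indicate that (4) holds. Let $\mu_l=R_l(t)$ if flow $l$ is chosen, and $\mu_l=0$ otherwise. Let $u'$ indicate that Steps 2 and 3 of RS would waste the slot if it were given to them. The service in slot $t$ reduces $W$ by at least $\chi-u'$.

All increments are bounded, $g''\le1$, and a long-lived flow leaves service unused only when its queue is below its largest rate. Therefore
$$\begin{aligned}\mathbb E[\mathcal V(t+1)-\mathcal V(t)\mid\mathcal F_t]\le{}&C+\rho f(W)+\sum_lx_lf(Q_l)+f(W)\Pr(u'=1\mid\mathcal F_t)\\&-\mathbb E\Big[\chi f(W)+\sum_l\mu_lf(Q_l)\,\Big|\,\mathcal F_t\Big].\end{aligned}$$
We bound the last two terms using $f(N)\le f(W)\le f(N)+\ln F^{\max}$.

- By Lemma 5 and (9), $f(W)\Pr(u'=1\mid\mathcal F_t)\le C$.

- By (4), the expression in the last expectation is at least $\max\{f(N),\max_lR_lf(Q_l)\}$. Comparison with the randomized rule in the definition of strict supportability shows that its conditional mean is at least $(1+\delta)\big(\rho f(N)+\sum_lx_lf(Q_l)\big)$.

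For some $c>0$, it follows that
$$\mathbb E[\mathcal V(t+1)-\mathcal V(t)\mid\mathcal F_t]\le C-c\Big(f(W)+\sum_lf(Q_l)\Big).\tag{10}$$

Put $\Psi=g^{-1}(\mathcal V)$. The function $g$ is increasing and convex with $g(0)=0$, so
$$\max\{W,\max_lQ_l\}\le\Psi\le W+\sum_lQ_l.$$
Away from the origin, the partial derivative of $\Psi$ in a coordinate $y$ is $f(y)/f(\Psi)\le1$. Hence $\Psi(t)$ has bounded increments. By the concavity of $g^{-1}$, the subadditivity of $f$, and (10), for $\Psi(t)>0$ we have
$$\mathbb E[\Psi(t+1)-\Psi(t)\mid\mathcal F_t]\le\frac C{f(\Psi(t))}-c.$$
This is at most $-c/2$ when $\Psi(t)$ is large.

We now use Hajek's drift theorem [11] in the following form. Suppose a nonnegative adapted process has a bounded initial value and bounded increments, and its conditional drift is at most a negative constant whenever it exceeds a fixed level. Then it has an exponential moment that is bounded uniformly in time.

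Thus $\sup_t\mathbb E[\Psi(t)]<\infty$. Since $\sum_iQ_i\le R^{\max}W$, the theorem follows. $\blacksquare$
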